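\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{An equal-area construction of optimal relaxed portfolio strategies under proportional transaction costs}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{4mm}

We consider an investor in a Black-Scholes market who maximizes the asymptotic growth rate, pays proportional transaction costs at a rate $\gamma\in[0,1)$, and may trade at most $1/h$ times per unit of time on average. A theorem of Christensen and Wittlinger states that, if the Merton ratio lies in $(0,1)$, a constant boundary strategy is optimal for every $h>0$. We give a short proof that needs only It\^o's formula and one-variable calculus. The four boundaries are found by shifting an explicit curve until two areas agree, and one elementary two-sided estimate shows that every trading frequency occurs. The proof also avoids a step of the original argument which fails when the Merton ratio differs from $1/2$.
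\vspace{.8cm}

Key Words: growth rate; trading frequency; impulse control; constant boundary strategies; transaction costs; equal-area rule\\[2mm]

AMS subject classification: 49N25, 93E20, 91G10

\section{Introduction}
In a frictionless Black-Scholes market, logarithmic utility and the asymptotic growth rate are maximized by holding a constant fraction of wealth in the stock, the Merton ratio \cite{M}. With proportional transaction costs this fraction should instead be reflected at the ends of an interval \cite{TKA}. Both rules call for infinitely many trades in finite time.

One remedy is to prescribe the trading dates, as in \cite{R}. Another is to charge a fixed fraction of wealth for each trade, as in \cite{MP} and \cite{ISa,ISb}. The second remedy leads to constant boundary strategies, under which the risky fraction is moved to one of two interior targets whenever it reaches an end of an interval. Christensen and Wittlinger \cite{CW} proposed to leave the trading times free and to bound only their long-run frequency by $1/h$. Their main result \cite[Theorem 3.9]{CW} is that, for a Merton ratio in $(0,1)$ and proportional costs $\gamma\in[0,1)$, a constant boundary strategy is optimal for every $h>0$.

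Their proof, the only one we know of, treats a fixed cost $c$ as a Lagrange multiplier. For given $c$, six free boundary equations are solved by adapting the construction of \cite{ISb}. The trading frequency comes from the renewal theory of \cite{ISa}, its continuity in $c$ from the implicit function theorem, and its behavior for small $c$ from the convergence results of \cite{CIL}. Large values of $h$ are reached by letting $c\to\infty$. This last step is not available when the Merton ratio differs from $1/2$, see Remark \ref{rem:gap}.

The purpose of this note is to prove the same theorem without any of these tools. We take as parameter the growth rate $\lambda$ net of the fixed costs, and let $c$ come out of the construction. For given $\lambda$, the free boundary problem becomes one monotone equation in one unknown, which says that two areas are equal. Their common value is $c$. If $A$ is the size of a purchase in log-odds, the mean time $H$ between trades satisfies, after a normalization,
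\[\frac{cA}{4}\le H\le\frac{A}{\lambda},\]
and this yields both $H\to0$ and $H\to\infty$ at the two ends of the parameter range. The cases $\gamma=0$ and Merton ratio $1/2$ need no separate treatment.

Several ingredients are borrowed. The multiplier, the Verification Theorem and the final appeal to the intermediate value theorem are those of \cite{CW}. The log-odds coordinate was used for such problems by Nagai and Tamura, see \cite[Section 2.2]{CIL}. Reading fixed costs as areas, and evaluating a band policy through a Poisson equation, are standard in the control of Brownian inventories \cite{HST,DY}. One-sided problems are solved by varying the candidate long-run value in \cite{CS}. Our variable $z$ corresponds to the risky fraction at a shadow price, which is known to simplify problems with purely proportional costs \cite{GMS,HTZ}. The balancing of two areas recalls Maxwell's rule in thermodynamics. What we add is the resulting short construction and the estimate for $H$.

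The note is organized as follows. Section \ref{sec:model} describes the problem and rewrites it in log-odds. In Section \ref{sec:main} we count the trades of a constant boundary strategy, prove the Verification Theorem, and construct the solution. The main result is Theorem \ref{thm:main}. An explicit example closes the section.

\section{The portfolio problem}\label{sec:model}

\subsection{Market and relaxed strategies}
The market consists of a bond with price $1$ and a stock with price
\[dS_t=\mu S_t\,dt+\sigma S_t\,dW_t,\qquad S_0>0,\quad\sigma>0,\]
where $W$ is a Brownian motion on a filtered probability space satisfying the usual conditions. Each trade costs the fraction $\gamma\in[0,1)$ of its volume, paid from the bond account. As in \cite[Section 3.3]{CW}, we assume throughout that $\pi^*=\mu/\sigma^2\in(0,1)$.

A strategy $K=(\tau_n,\eta_n)_{n\in\N_0}$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\nearrow\infty$, strictly increasing while finite, and $\mathcal F_{\tau_n}$-measurable random variables $\eta_n\in(0,1)$. At time $\tau_n$ the fraction of wealth held in the stock is moved from $\pi_{\tau_n}$ to $\pi_{\tau_n+}=\eta_n$. The initial fraction $\pi_0\in(0,1)$ is arbitrary; the optimal boundaries and the value will not depend on it. Let $X_T$ be the wealth after all trades up to time $T$, and let $N_T=|\{n:\tau_n\le T\}|$. For $h>0$ put
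\[\mathcal K_h=\Big\{K:\limsup_{T\to\infty}\frac{\E N_T}{T}\le\frac1h\Big\},\qquad
r_K=\liminf_{T\to\infty}\frac{\E\log X_T}{T},\qquad V^o(h)=\sup_{K\in\mathcal K_h}r_K.\]

\subsection{Representation in log-odds}\label{subsec:logodds}
We choose the unit of time so that $\sigma^2=2$. This multiplies $h$ and divides all growth rates by the same constant. Write
\[\kappa=1-2\pi^*\in(-1,1),\qquad g(z)=z(1-z)-\kappa z,\qquad \ell_\pm=\log(1\pm\gamma),\]
\[\logit z=\log\frac{z}{1-z},\qquad p(y)=\frac{e^y}{1+e^y},\qquad p_\pm(y)=p(y+\ell_\pm).\]
Then $p_-\le p\le p_+$, the differences $p_\pm-p$ are integrable over $\R$, and
\begin{equation}\label{eq:logistic}
q'-\kappa q=g\circ q\qquad\text{for }q\in\{p,p_+,p_-\}.
\end{equation}
Between trades, $Y=\logit\pi$ has the same increments as $\log S$. Hence $dY_t=-\kappa\,dt+\sqrt2\,dW_t$, with generator $Lf=f''-\kappa f'$.

\begin{proposition}\label{prop:repr}
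Let $G(y,y')=\int_y^{y'}(p-p_\pm)$, with the sign $+$ if $y'\ge y$ and $-$ otherwise. Then $r_K=\liminf_{T\to\infty}\E R_T/T$, where
\[R_T=\int_0^Tg(p(Y_t))\,dt+\sum_{n:\tau_n\le T}G(Y_{\tau_n},Y_{\tau_n+}).\]
\end{proposition}

\begin{proof}
Between trades, $d\log X_t=g(\pi_t)\,dt+\sqrt2\,\pi_t\,dW_t$. A purchase leaves $X(1+\gamma\pi)$ unchanged, and a sale leaves $X(1-\gamma\pi)$ unchanged. Since $(\log(1\pm\gamma p))'=p_\pm-p$, a trade from $y$ to $y'$ changes $\log X$ by $G(y,y')\le0$.
\end{proof}

From now on we use only that $\ell_-\le0\le\ell_+$. Since $p(-y)=1-p(y)$, passing from $Y$ to $-Y$ gives the problem of Proposition \ref{prop:repr} with $(-\kappa,-\ell_-,-\ell_+)$ in place of $(\kappa,\ell_+,\ell_-)$. This preserves the trading times and the costs, and adds the constant $\kappa$ to every growth rate. We may therefore assume that
\[0\le\kappa<1.\]

It\^o's formula holds for functions $f$ that are $C^1$ and piecewise $C^2$, and $Y$ spends zero time at the finitely many points where $f''$ is undefined \cite[Sections 3.6 and 3.7]{KS}. Applied between trades, it gives
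\begin{equation}\label{eq:ito}
f(Y_{T+})=f(Y_0)+\int_0^TLf(Y_t)\,dt+M^f_T+\sum_{n:\tau_n\le T}\big(f(Y_{\tau_n+})-f(Y_{\tau_n})\big),
\end{equation}
where $M^f=\sqrt2\int f'(Y)\,dW$ is a martingale if $f'(Y)$ is bounded.

\section{The optimal relaxed strategy}\label{sec:main}

\subsection{Constant boundary strategies}
Let $a<\alpha\le\beta<b$ be real numbers. The constant boundary strategy with these parameters moves $Y$ to $\alpha$ whenever $Y\le a$, moves it to $\beta$ whenever $Y\ge b$, and leaves it alone otherwise. For the risky fraction, the boundaries are $p(a),p(\alpha),p(\beta),p(b)\in(0,1)$. Put
\[A=\alpha-a,\qquad B=b-\beta.\]
From $\tau_1$ on, the continuous process $\log S$ must move by at least $\min(A,B)$ between two trades, so $\tau_n\nearrow\infty$.

The whole proof is built on the functions
\begin{equation}\label{eq:w}
w(y)=\lambda\int_0^{y-s}e^{\kappa x}\,dx,\qquad\lambda>0,\ s\in\R.
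\end{equation}
They are strictly increasing and convex, and they solve $w'=\lambda+\kappa w$. Fix one of them, and let $m_A<m_B$ be its mean values over $[a,\alpha]$ and $[\beta,b]$. Integrating the differential equation gives
\begin{equation}\label{eq:PQ}
P:=w(\alpha)-w(a)=A(\lambda+\kappa m_A),\qquad Q:=w(b)-w(\beta)=B(\lambda+\kappa m_B).
\end{equation}

\begin{proposition}\label{prop:count}
The constant boundary strategy satisfies
\[\lim_{T\to\infty}\frac{\E N_T}{T}=\frac1H,\qquad\text{where}\quad H=\frac{AB\,(m_B-m_A)}{P+Q}.\]
We call $H$ its mean waiting time.
\end{proposition}

\begin{proof}
Let $f(y)=\int_0^yw-k\,w(y)$ with $k=(Am_A+Bm_B)/(P+Q)$. Since $Lw=0$, we have $Lf=\lambda$. The choice of $k$ makes $f$ change by the same amount at both kinds of trade. Indeed, by \eqref{eq:PQ},
\[f(\alpha)-f(a)=f(\beta)-f(b)=\frac{Am_AQ-Bm_BP}{P+Q}=-\lambda H.\]
As $Y$ stays in $[a,b]$ after time $0$, formula \eqref{eq:ito} shows that $\lambda HN_T-\lambda T-M_T^f$ is bounded, uniformly in $T$ and $\omega$. Now take expectations and divide by $T$.
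\end{proof}

\subsection{Verification Theorem}
The following is \cite[Theorem 3.3]{CW} in the form we need. We include its proof.

\begin{theorem}\label{thm:ver}
Let $\lambda\in\R$, $c\ge0$ and $a<\alpha\le\beta<b$. Let $v:\R\to\R$ be $C^1$ and piecewise $C^2$, with $v$ and $v'$ bounded. Suppose that
\begin{enumerate}[(i)]
\item $Lv+g\circ p\le\lambda$ off a finite set, with equality on $(a,b)$;
\item $v(y')-v(y)+G(y,y')\le c$ for all $y,y'$, with equality for $(y,y')=(a,\alpha)$ and $(y,y')=(b,\beta)$.
\end{enumerate}
Then $V^o(h)\le\lambda+c/h$ for all $h>0$. If $H$ is the mean waiting time of the constant boundary strategy $(a,\alpha,\beta,b)$, then this strategy is optimal in $\mathcal K_H$ and $V^o(H)=\lambda+c/H$.
\end{theorem}

\begin{proof}
By \eqref{eq:ito}, (i) and (ii), every strategy satisfies
\[R_T\le\lambda T+cN_T+M^v_T+v(Y_0)-v(Y_{T+}).\]
Taking expectations gives $r_K\le\lambda+c/h$ for $K\in\mathcal K_h$. For the constant boundary strategy, the two sides differ only by a constant which comes from the trade at time $0$. By Proposition \ref{prop:count}, this strategy belongs to $\mathcal K_H$ and has growth rate $\lambda+c/H$.
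\end{proof}

\subsection{Existence of a solution}
In terms of $u=v'+p$, identity \eqref{eq:logistic} and the definition of $G$ turn the two expressions in Theorem \ref{thm:ver} into
\begin{equation}\label{eq:u}
Lv+g\circ p=u'-\kappa u,\qquad
v(y')-v(y)+G(y,y')=\begin{cases}\int_y^{y'}(u-p_+),&y'\ge y,\\[1mm] \int_{y'}^{y}(p_--u),&y'<y.\end{cases}
\end{equation}
So we look for a curve \eqref{eq:w} which encloses the same area above $p_+$ as below $p_-$. Changing $s$ shifts the curve horizontally, and we therefore measure the areas by horizontal sections. For $z\in(0,1)$ we have $w^{-1}(z)=s+\int_0^z\frac{dx}{\lambda+\kappa x}$. Hence the signed horizontal distance between the graphs at height $z$ is
\begin{equation}\label{eq:gap}
p_\pm^{-1}(z)-w^{-1}(z)=D(z)-s-\ell_\pm,\qquad\text{where}\quad D(z)=\logit z-\int_0^z\frac{dx}{\lambda+\kappa x}.
\end{equation}

Let $0<\lambda\le g^*:=\max g=(1-\kappa)^2/4$, and let $z_-\le z_+$ be the roots of the quadratic equation $g(z)=\lambda$. They lie in $(0,1)$, and $z_-\to0$ as $\lambda\to0$. Since
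\[D'(z)=\frac1{z(1-z)}-\frac1{\lambda+\kappa z}\]
has the sign of $\lambda-g(z)$, the function $D$ increases from $-\infty$ on $(0,z_-]$, decreases on $[z_-,z_+]$, and increases to $+\infty$ on $[z_+,1)$, each time strictly.

\begin{lemma}\label{lem:area}
There is $\lambda_0\in(0,g^*]$ with the following properties. For each $\lambda\in(0,\lambda_0]$ there are unique $s\in\R$ and $0<z_1\le z_-\le z_2\le z_3\le z_+\le z_4<1$ such that
\begin{gather}
D(z_1)=D(z_2)=s+\ell_+,\qquad D(z_3)=D(z_4)=s+\ell_-,\label{eq:levels}\\
\int_{z_1}^{z_2}(D-s-\ell_+)=\int_{z_3}^{z_4}(s+\ell_--D)=:c.\label{eq:area}
\end{gather}
They are continuous in $\lambda\in(0,\lambda_0]$. Moreover, $c>0$ if $\lambda<\lambda_0$, and $z_1=z_2$ if $\lambda=\lambda_0$.
\end{lemma}

\begin{proof}
The drop
\[d(\lambda)=D(z_-)-D(z_+)=\int_0^1\Big(\frac1{\lambda+\kappa z}-\frac1{z(1-z)}\Big)^+dz\]
is continuous and strictly decreasing on $(0,g^*]$, and $d(g^*)=0$. By monotone convergence $d(0+)=\infty$, because for $\kappa<1$ the limiting integrand is not integrable at $0$. Define $\lambda_0$ by $d(\lambda_0)=\ell_+-\ell_-$.

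Let $\lambda\le\lambda_0$. By the shape of $D$, points $z_i$ in the stated order satisfying \eqref{eq:levels} exist if and only if
\[D(z_+)-\ell_-\le s\le D(z_-)-\ell_+,\]
and they are then unique. For $\lambda=\lambda_0$ this interval is a single point, at which $z_1=z_2$ and $z_3=z_4$, so both areas vanish. For $\lambda<\lambda_0$ it has positive length. As $s$ runs through it, the first area in \eqref{eq:area} decreases to $0$ and the second increases from $0$, both continuously and strictly. So they agree for exactly one $s$, and there they are positive.

If $\lambda_n\to\lambda$ in $(0,\lambda_0]$, the corresponding values of $s$ are bounded. So are those of $\logit z_i$, because $|D-\logit|\le1/\lambda_n$. Every limit point of $(s,z_1,\dots,z_4)$ satisfies the conditions of the lemma for $\lambda$. Thus uniqueness implies continuity.
\end{proof}

For $\lambda\in(0,\lambda_0)$, let $w$ be the function \eqref{eq:w} with the shift $s$ of Lemma \ref{lem:area}, and define
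\begin{equation}\label{eq:bounds}
a=w^{-1}(z_1),\qquad\alpha=w^{-1}(z_2),\qquad\beta=w^{-1}(z_3),\qquad b=w^{-1}(z_4).
\end{equation}
Since $c>0$, we have $a<\alpha\le\beta<b$. By \eqref{eq:gap}, on $[a,b]$ the difference $w-p_\pm$ has the sign of $D(w)-s-\ell_\pm$. Hence $w=p_+$ at $a$ and $\alpha$, and $w=p_-$ at $\beta$ and $b$. Within $[a,b]$ we have $w>p_+$ exactly on $(a,\alpha)$, and $w<p_-$ exactly on $(\beta,b)$. Computing the areas \eqref{eq:area} by vertical sections gives
\begin{equation}\label{eq:vertical}
\int_a^\alpha(w-p_+)=\int_\beta^b(p_--w)=c.
\end{equation}

\begin{lemma}\label{lem:v}
For each $\lambda\in(0,\lambda_0)$, the hypotheses of Theorem \ref{thm:ver} hold with these $c,a,\alpha,\beta,b$ and a suitable function $v$.
\end{lemma}

\begin{proof}
Let $u$ be the continuous function which equals $p_+$ on $(-\infty,a]$, $w$ on $[a,b]$, and $p_-$ on $[b,\infty)$. Then $v(y)=\int_0^y(u-p)$ is $C^1$ and piecewise $C^2$, and $v$ and $v'$ are bounded. We check (i) and (ii) using \eqref{eq:u}.

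On $(a,b)$ we have $u'-\kappa u=\lambda$. Outside $[a,b]$, either $u<z_1\le z_-$ or $u>z_4\ge z_+$, so $u'-\kappa u=g(u)\le\lambda$ by \eqref{eq:logistic}. This proves (i). Since $p_-\le p_+$, the function $u-p_+$ is positive only on $(a,\alpha)$, and $p_--u$ is positive only on $(\beta,b)$. So (ii) follows from \eqref{eq:vertical}.
\end{proof}

It remains to match the trading frequency.

\begin{lemma}\label{lem:H}
As $\lambda$ ranges over $(0,\lambda_0)$, the mean waiting time $H$ of the strategy \eqref{eq:bounds} takes every value in $(0,\infty)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:estimate}
\frac{cA}{4}\le H=\frac{AB\,(m_B-m_A)}{P+Q}\le\frac A\lambda.
\end{equation}
On $[a,b]$, the functions $w$ and $p_\pm$ take values in $(0,1)$. The upper bound thus follows from $m_B-m_A\le1$ and $Q\ge\lambda B$. For the lower bound, \eqref{eq:vertical} gives $c\le Am_A\le A$ and $c\le B$. By \eqref{eq:PQ},
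\[P\ge(\lambda+\kappa)c,\qquad Q\le(\lambda+\kappa)B.\]
Hence both $P$ and $Q$ are at most $PB/c$. Since $w$ is convex and increasing, $m_A\le(z_1+z_2)/2$ and $m_B\ge z_2$, so $m_B-m_A\ge P/2$. These bounds prove \eqref{eq:estimate}.

By Lemma \ref{lem:area}, $H$ is continuous in $\lambda$. Since $w=p_+$ at $a$ and $\alpha$,
\[A=\logit z_2-\logit z_1\ge\log(z_2/z_1).\]
As $\lambda\uparrow\lambda_0$, Lemma \ref{lem:area} gives $A\to0$, and so $H\to0$.

Now fix $\lambda_1\in(0,\lambda_0)$, with associated values $c_1$ and $H_1$. For $\lambda<\lambda_1$, Lemma \ref{lem:v} and Theorem \ref{thm:ver} give
\[\lambda_1+c_1/H_1=V^o(H_1)\le\lambda+c/H_1,\]
so $c\ge c_1>0$. Therefore
\[c_1\le Am_A\le Az_2\le Ae^Az_1\le Ae^Az_-.\]
As $\lambda\downarrow0$ we have $z_-\to0$. This forces $A\to\infty$, and hence $H\ge c_1A/4\to\infty$. The intermediate value theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
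Let $\mu/\sigma^2\in(0,1)$ and $\gamma\in[0,1)$. For each $h>0$ there is a constant boundary strategy, with boundaries $0<p(a)<p(\alpha)\le p(\beta)<p(b)<1$ for the risky fraction, which satisfies $\E N_T/T\to1/h$ and is optimal in $\mathcal K_h$. Moreover, there are $c>0$ and $\lambda\in\R$ such that
\[V^o(h)=\lambda+\frac ch\qquad\text{and}\qquad V^o(h')\le\lambda+\frac c{h'}\quad\text{for all }h'>0.\]
\end{theorem}

\begin{proof}
The assertion is unaffected by the change of time unit and the reflection in Subsection \ref{subsec:logodds}. Choose $\lambda\in(0,\lambda_0)$ with $H=h$ by Lemma \ref{lem:H}, and apply Lemma \ref{lem:v} and Theorem \ref{thm:ver}.
\end{proof}

\begin{remark}
Once the normalizations are undone, the function $v\circ\logit$ and the constants found above satisfy conditions (i)--(vii) of \cite[Theorem 3.3]{CW}. So $\lambda$ and $c$ have the same meaning as in that paper, and the existence statement \cite[Proposition 3.8]{CW} follows as well.
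\end{remark}

\begin{remark}\label{rem:gap}
Lemma 3.5 of \cite{CW} asserts that the verification conditions, apart from the one on the frequency, can be met for every $c>0$. The proof of Lemma 3.7 there then lets $c\to\infty$. If $\pi^*\ne1/2$, however, these conditions force $c\le1/|1-2\pi^*|$.

To see this, let $\kappa>0$. The constants of our construction satisfy $c\le Am_A\le P/\kappa\le1/\kappa$. Letting $\lambda\downarrow0$ in the bound $V^o(h)\le\lambda+c/h$ gives $V^o(h)\le1/(\kappa h)$ for all $h$. Also $V^o(h)\ge0$, because an investor who never trades keeps the initial bond holding. Suppose now that $\tilde\lambda$, $\tilde c$ and a constant boundary strategy with mean waiting time $\tilde H$ satisfy the verification conditions. Then $0\le\tilde\lambda+\tilde c/h$ for all $h$, so $\tilde\lambda\ge0$. Hence
\[\tilde c/\tilde H\le\tilde\lambda+\tilde c/\tilde H=V^o(\tilde H)\le1/(\kappa\tilde H),\]
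that is, $\tilde c\le1/\kappa$. In this case long waiting times must be reached with a bounded multiplier, which is what Lemma \ref{lem:H} achieves.
\end{remark}

\subsection{Explicit example}
Let $\gamma=0$ and $\pi^*=1/2$, so that $\kappa=0$ and $p_\pm=p$. The curves \eqref{eq:w} are then the straight lines of slope $\lambda$. By the symmetry of $p$, the two areas agree for the line $w(y)=\frac12+\lambda y$, where $0<\lambda<\lambda_0=\frac14$. Thus $\alpha=\beta=0$ and $a=-b$, where $b>0$ solves $p(b)=\frac12+\lambda b$. Proposition \ref{prop:count} and \eqref{eq:vertical} give
\[H=\frac{b^2}{2},\qquad c=\int_0^b\Big(p(y)-\frac12-\lambda y\Big)dy=\log\cosh\frac b2-\lambda H.\]
In the original unit of time this means $b=\sigma\sqrt h$ and
\[V^o(h)=\frac1h\log\cosh\frac{\sigma\sqrt h}{2},\]
in agreement with \cite[Section 3.4]{CW}.

\begin{thebibliography}{GMS13}

\bibitem[CIL17]{CIL} Christensen, S., Irle, A., \& Ludwig, A. (2017). Optimal portfolio selection under vanishing fixed transaction costs. \emph{Adv. Appl. Probab.}, 49. arXiv:1611.01280.

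\bibitem[CS19]{CS} Christensen, S. \& Sohr, T. (2019). A solution technique for L\'evy driven long term average impulse control problems. arXiv:1909.10182.

\bibitem[CW12]{CW} Christensen, S. \& Wittlinger, M. (2012). Optimal relaxed portfolio strategies for growth rate maximization problems with transaction costs. arXiv:1209.0305.

\bibitem[DY11]{DY} Dai, J. G. \& Yao, D. (2011). Optimal control of Brownian inventory models with convex holding cost: average cost case. arXiv:1110.2831.

\bibitem[GMS13]{GMS} Gerhold, S., Muhle-Karbe, J., \& Schachermayer, W. (2013). The dual optimizer for the growth-optimal portfolio under transaction costs. \emph{Finance Stoch.}, 17. arXiv:1005.5105.

\bibitem[HST83]{HST} Harrison, J. M., Sellke, T. M., \& Taylor, A. J. (1983). Impulse control of Brownian motion. \emph{Math. Oper. Res.}, 8, 454--466.

\bibitem[HTZ19]{HTZ} Hobson, D., Tse, A., \& Zhu, Y. (2019). Optimal consumption and investment under transaction costs. \emph{Math. Finance}, 29. arXiv:1612.00720.

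\bibitem[IS06a]{ISa} Irle, A. \& Sass, J. (2006a). Good portfolio strategies under transaction costs: a renewal theoretic approach. In \emph{Stochastic Finance}. Springer.

\bibitem[IS06b]{ISb} Irle, A. \& Sass, J. (2006b). Optimal portfolio policies under fixed and proportional transaction costs. \emph{Adv. Appl. Probab.}, 38, 916--942.

\bibitem[KS91]{KS} Karatzas, I. \& Shreve, S. E. (1991). \emph{Brownian Motion and Stochastic Calculus}, second edition. Springer.

\bibitem[Mer69]{M} Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: the continuous-time case. \emph{Rev. Econom. Statist.}, 51, 247--257.

\bibitem[MP95]{MP} Morton, A. J. \& Pliska, S. R. (1995). Optimal portfolio management with fixed transaction costs. \emph{Math. Finance}, 5, 337--356.

\bibitem[Rog01]{R} Rogers, L. C. G. (2001). The relaxed investor and parameter uncertainty. \emph{Finance Stoch.}, 5, 131--154.

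\bibitem[TKA88]{TKA} Taksar, M., Klass, M. J., \& Assaf, D. (1988). A diffusion model for optimal portfolio selection in the presence of brokerage fees. \emph{Math. Oper. Res.}, 13, 277--294.

\end{thebibliography}

\end{document}
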